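# STABILITY UNDER THE PL CONDITION WITHOUT UNIQUE MINIMIZERS: RATES, OBSTRUCTIONS, AND UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When empirical minimizers are unique, the Polyak–Łojasiewicz (PL) condition gives the same $O(1/n)$ parameter stability as strong convexity. We study what remains without uniqueness. Our losses are smooth on $\mathbf R^d$, have bounded gradient differences between records, and have PL empirical risks with condition number $\kappa$.

For each fixed $p>2$ and $\kappa\ge Cp^2$, the best worst-case $\mathcal W_p$ stability of a learner that returns an empirical minimizer is $\Theta(n^{-1/p})$. For $p=2$ the same holds up to a factor $\sqrt{\log n}$. The lower bound is topological, uses dimension $O(\log n)$, and covers computationally unbounded randomized learners.

For large $\kappa$, deterministic minimizers cannot beat $n^{-C/\sqrt\kappa}$. The worst-case exponent of gradient descent tends to $1/(1+\kappa)$ as the step size decreases. Consequently, unlearning by descent from a minimizer is always $O(1/n)$-stable, yet its distance to retraining can be polynomially larger, however the minimizer is selected.

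## 1 INTRODUCTION

Certified unlearning usually calibrates noise to the distance between an unlearned model and a retrained one. Anonymous (2027) relates this distance $r$ to learner stability $\tau$ and unlearning stability $\Delta$ through a Conversion Theorem, $\tau\le\Delta+2r$. For $\mu$-PL risks with unique minimizers, Theorem 4 of that paper obtains $\Delta=O(L/(\mu n))$. Its stability and risk bounds for PL losses remain conditional on a separate estimate of $r$.

Uniqueness is a serious restriction, since a main use of the PL condition is to describe models with a continuum of minimizers. There is also reason to hope that it can be removed. Replacing one record moves the *set* of minimizers by only $O(1/n)$ in Hausdorff distance, and every empirical minimizer has expected excess risk $O(1/n)$.

**Question.** Under smoothness and the PL condition, can some learner select an empirical minimizer with $O(1/n)$ stability? If not, what is the best rate?

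We construct a loss whose minimizers form a rough periodic curve. As the dataset moves around a closed loop of $4n$ replacements, the curve slides along its axis and returns to itself. A learner must also return to its original output law, so it must travel along the curve. The curve is so long that some replacement forces a large jump. The main work is to make this curve the minimizer set of a globally PL function whose condition number does not depend on $n$.

We make four contributions.

1. For large $\kappa$, every learner that returns an empirical minimizer has worst-case $\mathcal W_p$ stability $\Omega(n^{-\max\{1/p,\,C/\sqrt\kappa\}})$. The bound extends to approximate minimizers (Theorem 1).
2. Warm starts on random samples of doubling size attain $O(n^{-1/p})$ for $p>2$, in every dimension (Theorem 2). This matches the lower bound when $\kappa\ge Cp^2$.
3. For gradient descent with step $\eta\le1/\beta$, where $\beta$ is the smoothness, the time-uniform exponent lies between $(1-\eta\beta/2)/(1+\kappa)$ and $(1+\eta\beta)/(1+\kappa)$ (Theorem 3).
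4. For descent from a trained minimizer, the $O(1/n)$ bound on $\Delta$ needs no uniqueness. The entire obstruction therefore falls on $r$ (Corollary 2).

Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 PRELIMINARIES

### 2.1 Notations

The loss is $\mathcal L:\mathbf R^d\times\mathcal Z\to\mathbf R$. For a finite sequence $S$ of records, $R_S$ is the average loss and $M_S=\arg\min R_S$. We write $S\sim S'$ for datasets of size $n$ that differ in one position. The initial point $\theta_0$ is fixed. Unless stated otherwise, $c,C>0$ are absolute constants that may change between lines.

### 2.2 Definitions

**Definition 1 (Smooth PL class).** Let $0<\mu<\beta$, $L>0$ and $\kappa=\beta/\mu$. A loss belongs to $\mathfrak L(\mu,\beta,L)$ if:

- **(A1)** each $\mathcal L(\cdot,z)$ has a $\beta$-Lipschitz gradient;
- **(A2)** for every nonempty finite sequence $S$, the risk $R_S$ is bounded below and $\|\nabla R_S\|^2\ge2\mu(R_S-\inf R_S)$ on $\mathbf R^d$;
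- **(A3)** $\|\nabla\mathcal L(\theta_0,z)\|\le L$ and $\|\nabla\mathcal L(\theta,z)-\nabla\mathcal L(\theta,z')\|\le2L$ for all $\theta,z,z'$.

Condition (A3) replaces $L$-Lipschitzness, which is generally incompatible with a global PL inequality (Karimi et al., 2026). Minimizers exist and quadratic growth holds by Lemma B.1.

**Definition 2 (Stability and accuracy).** For a possibly randomized learner $\mathcal A$ and $p\in[1,\infty]$, set
$$\tau_p=\sup_{S\sim S'}\mathcal W_p\big(\mathcal A(S),\mathcal A(S')\big),\qquad d_p=\sup_{|S|=n}\big\|\operatorname{dist}(\mathcal A(S),M_S)\big\|_{L^p}.$$
The learner is *exact* if it always returns a point of $M_S$. The optimal stability $\tau_p^\star(n)$ is the supremum, over all dimensions and all losses in $\mathfrak L(\mu,\beta,L)$, of the infimum of $\tau_p$ over exact learners.

**Definition 3 (Unlearning parameters; Anonymous, 2027).** Let $|\mathcal D|=n+1$, and let $u^{(i)}$ be the unlearner's output after record $i$ is deleted. Set
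$$\Delta_p=\sup_{\mathcal D,\,i\ne j}\mathcal W_p(u^{(i)},u^{(j)}),\qquad r_p=\sup_{\mathcal D,\,i}\mathcal W_p\big(u^{(i)},\mathcal A(\mathcal D^{-i})\big).$$
For a permutation-invariant learner, the triangle inequality gives the conversion bound $\tau_p\le\Delta_p+2r_p$.

## 3 THE BEST POSSIBLE LEARNER STABILITY UNDER PL

### 3.1 A Lower Bound for Every Learner

**Theorem 1 (No stable selection of minimizers).** *There are absolute constants $c,C_0>0$ with the following property. Let $\kappa\ge4C_0^2$ and $n\ge4$. There is a nonnegative $C^\infty$ loss in $\mathfrak L(\mu,\beta,L)$, with four possible records and dimension $3+2\lceil\log_2n\rceil$, on which every learner satisfies*
$$\tau_p+2d_p\ \ge\ c\,\kappa^{-3/2}\,\frac L\mu\;n^{-\max\{1/p,\ C_0/\sqrt\kappa\}}\qquad\text{for all }p\in[1,\infty].\tag{1}$$

The learner may know the loss and use unlimited computation. For a deterministic learner, $\tau_p$ and $d_p$ do not depend on $p$, so (1) holds with exponent $C_0/\sqrt\kappa$. Thus no exponent independent of $\kappa$ is available to deterministic exact learners.

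### 3.2 Random Warm Starts Attain the Bound

Let $J=\lceil\log_2n\rceil$. For $0\le j<J$, form $B_j$ from $2^j$ independent uniform draws from $S$, and put $B_J=S$. Set $\theta^{(-1)}=\theta_0$. Let $\theta^{(j)}$ be the limit of gradient descent on $R_{B_j}$, with step $1/\beta$, started at $\theta^{(j-1)}$. The *doubling learner* returns $\theta^{(J)}$.

**Theorem 2 (Stability of the doubling learner).** *For every loss in $\mathfrak L(\mu,\beta,L)$ and $n\ge2$, the doubling learner is exact and*
$$\tau_p\le C_p\,\kappa\,\frac L\mu\times\begin{cases}n^{-1/2},&1\le p<2,\\ \sqrt{(\log n)/n},&p=2,\\ n^{-1/p},&2<p<\infty,\end{cases}$$
*where $C_p$ depends only on $p$.*

A given record enters stage $j$ with probability at most $2^j/n$. The remaining movement at that stage has order $2^{-j/2}$. The three rates come from summing these contributions. Combining the two theorems gives the optimal rate.

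**Corollary 1 (Optimal rate).** *Fix $2\le p<\infty$ and $\mu,\beta,L$ with $\kappa\ge C_0^2p^2$. If $p>2$, then $\tau_p^\star(n)=\Theta(n^{-1/p})$. If $p=2$, then $\tau_2^\star(n)$ is $\Omega(n^{-1/2})$ and $O(\sqrt{(\log n)/n})$.*

## 4 THE STABILITY EXPONENT OF GRADIENT DESCENT

Two gradient runs can separate at rate $\beta$, while their remaining path lengths shrink at rate $\mu$. The next theorem shows that both extremes can occur together.

**Theorem 3 (Gradient descent).** *Let the learner run $T$ full-batch gradient steps of size $\eta\le1/\beta$ from $\theta_0$.*

*(i) For every loss in $\mathfrak L(\mu,\beta,L)$ and every $T\le\infty$,*
$$\tau_\infty\le\frac{10L}\mu\,n^{-(1-\eta\beta/2)/(1+\kappa)}.$$

*(ii) There is a nonnegative loss in this class on $\mathbf R^2$, independent of $n$, such that for all large $n$ and all $T\ge C'\log n$,*
$$\tau_1\ge c'\,n^{-(1+\eta\beta)/(1+\kappa)}.$$
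*The constants $c',C'>0$ depend only on $\mu,\beta,L,\eta$. All per-record losses vanish on a common line, so interpolation holds.*

| Learners | Upper bound | Lower bound |
|---|---|---|
| Exact, randomized, $2<p\le\sqrt\kappa/C_0$ | $n^{-1/p}$ | $n^{-1/p}$ |
| Exact, randomized, $p=2$ | $\sqrt{(\log n)/n}$ | $n^{-1/2}$ |
| Exact, deterministic | $n^{-\alpha}$ for any $\alpha<\frac1{1+\kappa}$ | $n^{-C_0/\sqrt\kappa}$ |
| Gradient descent, uniformly in $T$ | $n^{-(1-\eta\beta/2)/(1+\kappa)}$ | $n^{-(1+\eta\beta)/(1+\kappa)}$ |

Table 1: Worst-case stability over the smooth PL class for $\kappa\ge4C_0^2$. Factors independent of $n$ are omitted.

## 5 WHEN A STABLE UNLEARNER STAYS FAR FROM RETRAINING

The *descent unlearner* starts at $\mathcal A(\mathcal D)$ and takes any number of retained-data gradient steps of size at most $1/\beta$.

**Corollary 2 (Distance to retraining).** *Let $\mathcal A$ be exact and permutation invariant, and use the descent unlearner.*

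*(i) For every loss in $\mathfrak L(\mu,\beta,L)$, we have $\Delta_p\le8L/(\mu n)$.*

*(ii) On the loss of Theorem 1,*
$$r_p\ge\frac L\mu\Big(\frac c2\,\kappa^{-3/2}\,n^{-\max\{1/p,\ C_0/\sqrt\kappa\}}-\frac4n\Big).$$

*(iii) Suppose $\mathcal A$ is deterministic, and both the unlearned and retrained models are published with added $\mathcal N(0,\sigma^2I)$ noise. An $(\epsilon,\delta)$ unlearning certificate with $0<\epsilon/2+\delta\le2/3$ requires $\sigma\ge r_\infty/(3(\epsilon/2+\delta))$.*

At a fixed certificate budget, deterministic learners with descent unlearning therefore need worst-case noise $\Omega(n^{-C_0/\sqrt\kappa})$.

This instability has no statistical counterpart. On the same loss, every exact learner has expected excess risk at most $4L^2/(\mu n)$ under every data distribution (Lemma B.2). A risk bound obtained by converting $\Delta$ and $r$ cannot recover that rate for any deterministic exact learner.

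## 6 CONCLUSION

For fixed $p>2$ and $\kappa\ge C_0^2p^2$, removing uniqueness from the smooth PL class changes the optimal $\mathcal W_p$ stability of exact learners from order $1/n$ to order $n^{-1/p}$.

Three gaps remain: the range $p<2$, the logarithm at $p=2$, and the deterministic exponent, which lies between $1/(1+\kappa)$ and $C_0/\sqrt\kappa$. Our lower bounds concern worst-case datasets. The loss in Theorem 1 depends on $n$ through its number of levels, and its minimizer sets are unbounded.

## REFERENCES

Anonymous. Certified unlearning as a stability tool: Rates, limits, and implications. ICLR submission, 2027.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.

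Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

Y. Chen, C. Jin, and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small: Learning with adaptive sample sizes. *ICML*, 2016.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. The Polyak–Łojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.

Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.

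S. Mu and D. Klabjan. Descend or rewind? Stochastic gradient descent unlearning. arXiv:2511.15983, 2025.

S. Neel, A. Roth, and S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. *ALT*, 2021.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

C. Pugh, M. Shub, and A. Wilkinson. Hölder foliations. *Duke Mathematical Journal*, 1997.

E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

## A RELATED WORK

**(a) Stability under PL.** Charles and Papailiopoulos (2018) obtain uniform stability under a compatibility assumption on the selected minimizers, which holds when minimizers are unique. Anonymous (2027) uses their minimizer comparison. Lei and Ying (2021) obtain fast generalization without uniqueness, and Lemma B.2 is a version of their result. Nguyen-Cung and Nguyen (2026) give further excess-risk bounds under PL. These risk bounds do not control the distance between two selected minimizers.

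**(b) Lower bounds on stability.** Bassily et al. (2020) treat specific gradient methods on nonsmooth losses. Chen et al. (2018) derive algorithm-independent trade-offs from statistical lower bounds. That route cannot exceed order $1/n$ for exact learners in our class, because of Lemma B.2. Chase et al. (2023) use topology to limit replicability in classification. We know of no earlier bound polynomially larger than $1/n$ that applies to all exact learners for smooth PL losses.

**(c) Unlearning.** Descent unlearning is due to Neel et al. (2021). The distance-to-retraining bounds of Mu and Klabjan (2025) for general smooth losses grow exponentially with the training horizon. The impossibility results of Anonymous (2027) concern specified learners or a condition number that grows with $n$. Theorem 1 keeps the condition number fixed and allows every learner.

**(d) Borrowed techniques.** Gated chains appear in Carmon et al. (2020), and Yue et al. (2023) use geometric scaling of a chain to enforce PL. Our curve is of Weierstrass type, and the backward correction in Lemma C.2 is the usual shadowing argument for an expanding map.

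Growing samples with warm starts appear in Daneshmand et al. (2016). Subsampling as a source of stability appears in Ullah et al. (2021). Theorem 3(i) combines the recursion of Hardt et al. (2016) with a balance of expansion and contraction familiar from invariant foliations (Pugh et al., 1997).

## B AUXILIARY LEMMAS

The first lemma is standard (Karimi et al., 2016; Gupta et al., 2021).

**Lemma B.1 (Path length).** *Let $f$ be $\beta$-smooth and $\mu$-PL. Let $\eta\le1/\beta$ and $\gamma=\eta\mu(1-\eta\beta/2)$. Gradient descent from any $x_0$ converges to a minimizer, and*
$$\sum_{s\ge t}\|x_{s+1}-x_s\|\le\frac2\mu\,e^{-\gamma t}\,\|\nabla f(x_0)\|.\tag{2}$$
*Moreover, for every $x$,*
$$\operatorname{dist}(x,\arg\min f)\le\sqrt{2(f(x)-\min f)/\mu}\le\|\nabla f(x)\|/\mu.\tag{3}$$

*Proof.* Write $f_t=f(x_t)-\inf f$. Smoothness gives $f_t-f_{t+1}\ge\eta(1-\eta\beta/2)\|\nabla f(x_t)\|^2$, so $f_t\le e^{-2\gamma t}f_0$. When $f_t>0$, the PL inequality also gives
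$$\sqrt{f_t}-\sqrt{f_{t+1}}\ge\frac{f_t-f_{t+1}}{2\sqrt{f_t}}\ge(1-\eta\beta/2)\sqrt{\mu/2}\;\|x_{t+1}-x_t\|.$$
The path after time $t$ therefore has length at most $\sqrt{2f_t/\mu}/(1-\eta\beta/2)$. This proves convergence and (2). Taking $t=0$ and $\eta\to0$ proves (3). □

We use McDiarmid's inequality in the following form. If $X$ is a function of $m$ independent variables, and changing one variable changes $X$ by at most $b$, then $\|X-\mathbb EX\|_{L^p}\le Cb\sqrt{pm}$.

**Lemma B.2 (Minimizers of a random sample).** *Let the loss belong to $\mathfrak L(\mu,\beta,L)$. Let $B$ consist of $m$ independent draws from a finitely supported distribution with risk $R$. Then*
$$\mathbb E\sup_{\theta\in M_B}R(\theta)-\inf R\le\frac{4L^2}{\mu m}.$$
*If the distribution is uniform on $S$, put $h(B)=\sup_{\theta\in M_B}\operatorname{dist}(\theta,M_S)$. Changing one draw changes $h(B)$ by at most $2L/(\mu m)$, and $\|h(B)\|_{L^p}\le C\sqrt p\,L/(\mu\sqrt m)$ for $1\le p<\infty$.*

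*Proof.* By (A3), every per-record gradient has norm at most $2L$ at every empirical minimizer. Let $V(B)=|B|\min R_B$. Take $\theta\in M_B$ and a fresh record $z$. Choose $\theta'\in M_{B+z}$ as a function of the multiset $B+z$.

Apply PL to the summed loss of $B+z$ at $\theta$, and to the summed loss of $B$ at $\theta'$:
$$V(B)+\mathcal L(\theta,z)-V(B+z)\le\frac{2L^2}{\mu m},\qquad V(B+z)-\mathcal L(\theta',z)-V(B)\le\frac{2L^2}{\mu m}.$$
Adding gives $\mathcal L(\theta,z)\le\mathcal L(\theta',z)+4L^2/(\mu m)$. Average over $z$, take the supremum over $\theta$, and average over $B$. Exchangeability gives $\mathbb E\mathcal L(\theta',z)=\mathbb E\min R_{B+z}\le\inf R$, which proves the first claim.

By (3), it follows that $\mathbb Eh(B)^2\le8L^2/(\mu^2m)$. If $B'$ differs from $B$ in one draw, then $\|\nabla R_{B'}\|\le2L/m$ on $M_B$. By (3) again, $M_B$ and $M_{B'}$ are within Hausdorff distance $2L/(\mu m)$. This is the bounded-difference claim, and McDiarmid's inequality gives the moment bound. □

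## C PROOF OF THE LOWER BOUND FOR EVERY LEARNER

### C.1 Construction

Fix $H\in(0,1/2]$ and $J=\lceil\log_2n\rceil$. Put
$$q=2^{-H},\qquad\vartheta=1-q\in[H/2,H],\qquad c_k=\tfrac14\vartheta q^k,\qquad b_k=\tfrac14+\sum_{j=1}^kc_j\le\tfrac12.$$
We identify $\mathbf C$ with $\mathbf R^2$. Fix four $C^\infty$ functions, independent of all parameters:

- $\nu:\mathbf R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\chi:\mathbf R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,1/100]$, and equals $0$ on $[1/25,\infty)$.
- $\zeta:[0,\infty)\to[0,1]$ equals $1$ on $[0,2]$ and $0$ on $[5,\infty)$, with $|\zeta'|\le1/2$.
- $Q:\mathbf C\to\mathbf C$ has compact support, satisfies $|Q|\le1$, and equals $u^2/|u|^2$ for $1/2\le|u|\le2$.

The parameter is $\theta=(a,t,w_1,\dots,w_J)\in\mathbf C\times\mathbf R\times\mathbf C^J$, and $\theta_0=0$. Set
$$s=t/c_0-\arg a,\qquad u_0=e^{\mathrm is},\qquad u_k=w_k/c_k\quad(1\le k\le J).$$
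For each level $1\le k\le J$, define a switch, a target and a residual:
$$\lambda_k=\nu\Big(\frac{|a|-b_{k-1}}{c_k}\Big),\qquad e_k=\lambda_kQ(u_{k-1}),\qquad\rho_k=u_k-\zeta(|u_k|)e_k.$$
Since $\lambda_1=0$ for $|a|\le1/4$, the singularity of $\arg a$ at the origin has no effect. The switches are ordered:
$$\lambda_k<1\quad\Longrightarrow\quad\lambda_l=0\ \text{ for all }l>k.\tag{4}$$
For fixed $e_k$, the map $u_k\mapsto\rho_k$ is the identity minus a $\frac12$-Lipschitz map. Its only zero is $u_k=e_k$, and its Jacobian has an inverse of norm at most $2$.

Let $\Sigma_k=\sum_{j<k}|\rho_j|^2$, and define the gate $g_k=\chi(\Sigma_k)$. Set
$$G(\theta)=\sum_{k=1}^Jc_k^2\Big[g_k|\rho_k|^2+(1-g_k)\big(|u_k|^2+11\big)\Big].\tag{5}$$
Thus level $k$ follows its target only while the earlier residuals are small. Equivalently,
$$G=\|w\|^2+\sum_{k=1}^Jc_k^2(11-g_k\psi_k),\qquad\psi_k=11+2\zeta(|u_k|)\operatorname{Re}(u_k\bar e_k)-\zeta(|u_k|)^2|e_k|^2\in[0,21].\tag{6}$$
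The records are $z\in\{1,\mathrm i,-1,-\mathrm i\}$, and the loss is
$$\mathcal L(\theta,z)=\vartheta^{-1}|a-z|^2+G(\theta).$$

The function $G$ is nonnegative and $C^\infty$. By induction in (5), it vanishes exactly when $u_k=e_k$ for every $k$. This system has a solution for each $(a,t)$. If the mean record $m_S$ satisfies $|m_S|\ge1/2$, all switches equal $1$ at $a=m_S$, and
$$M_S=\Big\{\big(m_S,\ t,\ (c_ke^{\mathrm i2^ks})_{k=1}^J\big):\ t\in\mathbf R,\ s=t/c_0-\arg m_S\Big\}.\tag{7}$$
Since $G(0)=0$, we have $\nabla G(0)=0$. Hence (A3) holds with $L=2/\vartheta$.

### C.2 Smoothness and the PL Inequality

**Lemma C.1 (Smoothness).** *$\|\nabla^2G\|\le C/\vartheta$ everywhere.*

*Proof.* First regard $g_k\psi_k$ as a function of
$$X_k=(s,u_1,\dots,u_k,\lambda_1,\dots,\lambda_k).$$
We claim that its gradient and Hessian have norm at most $C$, independently of $k$.

The factor $\psi_k$ depends on at most five real variables and has bounded first and second derivatives. Each $\rho_j$ also has bounded first and second derivatives, and each variable occurs in at most two residuals. Hence, for every direction $v$,
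$$\sum_{j<k}|D\rho_j[v]|^2\le C\|v\|^2,\qquad\sum_{j<k}|D^2\rho_j[v,v]|\le C\|v\|^2.$$
Where $\Sigma_k\le1/25$, these estimates bound the gradient and Hessian of $\Sigma_k$ by $C$. Elsewhere $g_k$ vanishes locally. This proves the claim.

Now move $\theta$ along a line with direction $(\dot a,\dot t,\dot w)$. If $|a|<1/4$, there is no dependence on $s$. If $|a|\ge1/4$, the first two derivatives of $|a|$ and of a local branch of $\arg a$ are bounded. The chain rule gives
$$|(g_k\psi_k)''|\le C\big(\|X_k'\|^2+\|X_k''\|\big)\le C\bigg[\frac{|\dot a|^2+\dot t^2}{c_0^2}+\sum_{j=1}^k\frac{|\dot w_j|^2+|\dot a|^2\,\mathbf 1\{b_{j-1}<|a|<b_j\}}{c_j^2}\bigg].$$
At most one indicator is nonzero. Multiply by $c_k^2$, sum over $k$, and use $\sum_{k\ge j}c_k^2/c_j^2\le1/\vartheta$. The result follows from (6). □

**Lemma C.2 (PL for fixed $a$).** *$G\le(C/\vartheta)\,\|\nabla_{t,w}G\|^2$ everywhere.*

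*Proof.* Fix a point. Let $j\in\{1,\dots,J\}$ be the largest index with $\Sigma_j\le1/100$, and put
$$A=\sum_{k\le j}c_k^2|\rho_k|^2.$$
For $k\le j$, we have $g_k=1$ and $\nabla g_k=0$.

*Step 1: the tail.* If $j<J$, then $A\ge c_j^2\Sigma_{j+1}\ge c_j^2/100$. By (6), the $k$th term of $G$ is at most $c_k^2(|u_k|^2+11)$.

If $|u_k|>5$, then $\psi_k$ is locally constant and all later gates vanish locally. In that case $\nabla_{w_k}G=2w_k$. Separating these indices from the others gives
$$G\le A+36\sum_{k>j}c_k^2+\tfrac14\|\nabla_wG\|^2\le\frac C\vartheta A+\tfrac14\|\nabla_wG\|^2.\tag{8}$$
It remains to show $A\le C\|\nabla_{t,w}G\|^2$. We construct a direction of norm at most $C\sqrt A$, with $a$ fixed, along which $\dot G\le-2A$.

*Step 2: correcting the aligned levels.* Let $m\le j$ be the largest index such that $\lambda_k=1$ and $|\rho_k|\le1/5$ for all $1\le k\le m$. We allow $m=0$.

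By induction, these levels satisfy $|e_k|=1$, $\rho_k=u_k-e_k$ and $|u_k|\in[4/5,6/5]$. Write $u_k=\ell_ke^{\mathrm i\varphi_k}$ and $\varphi_0=s$. Then locally $e_k=e^{2\mathrm i\varphi_{k-1}}$. The angle $\omega_k$ from $u_k$ to $e_k$ satisfies $\cos\omega_k\ge0.97$.

The equation $\dot\rho_k=-\rho_k$, multiplied by $e^{-\mathrm i\varphi_k}$, reads
$$\dot\ell_k+\mathrm i\ell_k\dot\varphi_k-2\mathrm ie^{\mathrm i\omega_k}\dot\varphi_{k-1}=-e^{-\mathrm i\varphi_k}\rho_k.$$
Set $\dot\varphi_m=0$ and solve for $k=m,m-1,\dots,1$. If $m=0$, simply keep $t$ fixed. The imaginary part determines $\dot\varphi_{k-1}$, and the real part then determines $\dot\ell_k$. They satisfy
$$|\dot\varphi_{k-1}|\le\tfrac58|\dot\varphi_k|+|\rho_k|,\qquad|\dot\ell_k|\le|\rho_k|+2|\dot\varphi_{k-1}|.$$
Put $y_k=c_k|\dot\varphi_k|$. Since $q\ge2^{-1/2}$,
$$y_{k-1}\le0.9\,y_k+\sqrt2\,c_k|\rho_k|.$$
Taking Euclidean norms gives $\|y\|\le15\sqrt A$. Also $|\dot t|=y_0$ and $|\dot w_k|\le c_k|\rho_k|+2y_{k-1}+\frac65y_k$. This part of the direction therefore has norm at most $C\sqrt A$.

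*Step 3: the remaining levels up to $j$.* We claim that $\dot e_k=0$ for $m<k\le j$. The target $e_{m+1}$ depends locally only on $\varphi_m$, which is fixed. If $m+1<j$, then $|\rho_{m+1}|\le1/10$, so maximality of $m$ forces $\lambda_{m+1}<1$. By (4), all later targets are zero. This proves the claim.

For these $k$, choose $\dot u_k=-(\partial\rho_k/\partial u_k)^{-1}\rho_k$. Then $\dot\rho_k=-\rho_k$ and $|\dot w_k|\le2c_k|\rho_k|$. Set $\dot w_k=0$ for $k>j$. The full direction has norm at most $C\sqrt A$, and the first $j$ terms of (5) have total derivative $-2A$.

*Step 4: the later terms do not increase.* Assume $j<J$. If $|\rho_j|>1/5$, all later gates vanish locally, and the later terms have derivative zero.

Otherwise, either $m=j$ or $\lambda_{m+1}<1$ with $m+1\le j$. In both cases $\dot e_{j+1}=0$. Thus $\dot\rho_k=0$ and $\dot\psi_k=0$ for all $k>j$. For these $k$,
$$\dot\Sigma_k=-2\sum_{l\le j}|\rho_l|^2\le0,$$
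so $\dot g_k\ge0$. Since $\psi_k\ge0$, formula (6) shows that the later terms have nonpositive derivative.

Therefore $2A\le C\sqrt A\,\|\nabla_{t,w}G\|$. Substituting in (8) finishes the proof. □

**Lemma C.3 (Condition number).** *Each loss is $(C/H)$-smooth, and every empirical risk is $(cH)$-PL.*

*Proof.* Smoothness follows from Lemma C.1. For every $S$,
$$R_S-\min R_S=\vartheta^{-1}|a-m_S|^2+G.$$
Lemma C.2 gives $G\le(C/\vartheta)\|\nabla R_S\|^2$. Since $G$ is nonnegative and $(C/\vartheta)$-smooth, we also have $|\nabla_aG|^2\le(C/\vartheta)G$. The identity $2\vartheta^{-1}(a-m_S)=\nabla_aR_S-\nabla_aG$ then gives
$$\vartheta^{-1}|a-m_S|^2\le\tfrac\vartheta2\|\nabla R_S\|^2+CG.$$
Adding the two bounds proves the claim. □

### C.3 The Loop of Datasets

**Lemma C.4 (Forced motion).** *For $n\ge4$ and $1\le p\le1/H$, every exact learner for this loss has $\tau_p\ge(c_0/4)\,n^{-1/p}$.*

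*Proof.* Start with $n$ copies of $1$. Replace them one at a time by $\mathrm i$, then by $-1$, then by $-\mathrm i$, and finally by $1$. This gives a closed loop
$$S_0\sim S_1\sim\dots\sim S_{4n}=S_0.$$
The means trace a square and have modulus at least $1/\sqrt2$. Choose their arguments $\alpha_l$ continuously along the square. Then $0\le\alpha_{l+1}-\alpha_l\le2/n$ and $\alpha_{4n}-\alpha_0=2\pi$.

Assume $\tau_p<\infty$. Glue optimal couplings of consecutive output laws to obtain random outputs $\theta_{[0]},\dots,\theta_{[4n]}$. Let $t_l$ be their $t$-coordinates and put $s_l=t_l/c_0-\alpha_l$.

The variables $t_0$ and $t_{4n}$ have the same law, and their difference is integrable. Truncating both to $[-K,K]$ and letting $K\to\infty$ shows, by dominated convergence, that $\mathbb E(t_{4n}-t_0)=0$. Hence $\mathbb E(s_{4n}-s_0)=-2\pi$. For some $l$, the variable $x=|s_{l+1}-s_l|$ therefore satisfies
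$$\mathbb Ex\ge\frac{2\pi}{4n}\ge\frac3{2n}.\tag{9}$$

Put $Y=(2/c_0)\|\theta_{[l+1]}-\theta_{[l]}\|$. We use (7) to compare $Y$ with $x$.

- If $2^{-J}\le x\le1$, choose $k\in\{1,\dots,J\}$ with $1\le2^kx\le2$. The two $w_k$-coordinates differ by $2c_k\sin(2^{k-1}x)\ge0.95\,c_0(x/2)^H$. Thus $Y\ge x^H$, and $Y^p\ge x$ because $pH\le1$.
- If $x>1$, the $t$-coordinates differ by at least $c_0(x-2/n)\ge c_0x/2$. Thus $Y\ge x$, and again $Y^p\ge x$.

Since $2^{-J}\le1/n$, we always have $x\le1/n+Y^p$. By (9), $\mathbb EY^p\ge1/(2n)$. Consequently $\tau_p\ge(c_0/2)(2n)^{-1/p}\ge(c_0/4)n^{-1/p}$. □

*Proof of Theorem 1.* Compose an arbitrary learner with a measurable nearest-point map onto the closed set $M_S$. The result is exact and has stability at most $\tau_p+2d_p$. Apply Lemma C.4 with exponent $\min\{p,1/H\}$ and use monotonicity of $\mathcal W_p$ in $p$. This gives
$$\tau_p+2d_p\ge cH\,n^{-\max\{1/p,H\}}.$$

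By Lemma C.3, the construction belongs to $\mathfrak L(\mu_0,\beta_0,L_0)$ with $\mu_0=cH$, $\beta_0=C/H$ and $L_0=4/H$. Choose $C_0$ so that $\beta_0/\mu_0\le C_0^2/H^2$, and take $H=C_0/\sqrt\kappa\le1/2$.

Finally, replace the loss by $(\mu\Lambda^2/\mu_0)\,\mathcal L(\theta/\Lambda,z)$, where $\Lambda=(L/\mu)(\mu_0/L_0)$. The new loss belongs to $\mathfrak L(\mu,\beta,L)$. All distances are multiplied by $\Lambda\ge cH^2L/\mu$, which proves (1). □

## D PROOF OF THE MATCHING UPPER BOUND

*Proof of Theorem 2.* Exactness follows from Lemma B.1. Let $D_j=\|\theta^{(j)}-\theta^{(j-1)}\|$. By (2), $D_0\le2L/\mu$. For $j\ge1$, we have $\theta^{(j-1)}\in M_{B_{j-1}}$, so smoothness and (2) give
$$D_j\le\frac2\mu\big(\beta\,h(B_{j-1})+\xi_j\big),\qquad\xi_j=\big\|\nabla R_{B_j}(\theta^{(j-1)})-\nabla R_S(\theta^{(j-1)})\big\|.$$

Here $\xi_J=0$. For $j<J$, condition on the earlier stages. Then $\xi_j$ has second moment at most $4L^2/2^j$, and changing one draw changes it by at most $2L/2^j$. McDiarmid's inequality and Lemma B.2 give
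$$\|D_j\|_{L^p}\le K2^{-j/2},\qquad K=C\kappa\sqrt p\,L/\mu.\tag{10}$$

After increasing $C$, (10) also holds conditionally on the value of any one sampled index. Indeed, fixing a draw in stage $j$ changes $h(B_j)$ by at most $2L/(\mu2^j)$ and $\xi_j$ by at most $2L/2^j$. The other samples keep their laws, and the bounds on the other $\xi_k$ hold for every past.

Let $S\sim S'$ differ at index $i$, and run both learners with the same sampled indices. Write $D_k'$ for the movements on $S'$. If stage $j$ is the first to use index $i$, the two runs agree before that stage. Their outputs then differ by at most
$$W_j=\sum_{k\ge j}(D_k+D_k').$$
By (10), $\|W_j\|_{L^p}\le7K2^{-j/2}$, with or without conditioning on one draw.

Each of the $2^j$ draws in stage $j<J$ equals $i$ with probability $1/n$. Sum over these draws, and then add the last stage using $2^J\ge n$:
$$\mathbb E\|\mathcal A(S)-\mathcal A(S')\|^p\le\frac{(7K)^p}n\sum_{j=0}^J2^{j(1-p/2)}.$$
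The sum is $O_p(1)$ for $p>2$, equals $J+1$ for $p=2$, and is $O_p(n^{1-p/2})$ for $p<2$. □

## E PROOFS FOR GRADIENT DESCENT AND UNLEARNING

*Proof of Theorem 3(i).* The distance $\delta_t$ between runs on neighboring datasets satisfies $\delta_{t+1}\le(1+\eta\beta)\delta_t+2\eta L/n$. Hence $\delta_t\le2Le^{\eta\beta t}/(\beta n)$. Applying (2) to both runs gives, for every $t$ and $T$,
$$\delta_T\le\frac{2L}{\beta n}e^{\eta\beta t}+\frac{4L}\mu e^{-\gamma t}.$$
Take $t=\lceil(\log n)/(\eta\beta+\gamma)\rceil$. The right side is at most $(2e+4)(L/\mu)n^{-\alpha}$, where
$$\alpha=\frac\gamma{\eta\beta+\gamma}\ge\frac{1-\eta\beta/2}{1+\kappa}.\qquad\square$$

*Proof of Theorem 3(ii).* Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(v)=\max\{0,\min\{v,2-v\}\}$ for $v\ge0$. Then $0\le\phi\le1$ and $0\le2\phi(v)-v\phi'(v)\le2$.

Choose $\mu<\mu'<\beta''<\beta'<\beta$ and a small $\omega>0$. Define
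$$F(x,y)=\frac{\mu'}2x^2-\beta'\omega^2x^2\,\phi\Big(\frac y{\omega x}\Big),\qquad F(0,y)=0.$$
Take $\mathcal L((x,y),z)=F(x,y+\omega z)$ for $z\in\{0,1\}$, and $\theta_0=(1,0)$.

*Membership in the class.* With $v=y/(\omega x)$,
$$F_x=x\big[\mu'-\beta'\omega^2(2\phi(v)-v\phi'(v))\big],\qquad F_y=-\beta'\omega x\,\phi'(v).$$
The gradient is continuous and vanishes on $x=0$. Off finitely many lines, the Hessian is $\operatorname{diag}(\mu',-\beta'\phi''(v))+O(\beta'\omega)$, uniformly in $(x,y)$. So the loss is $\beta$-smooth for small $\omega$.

For small $\omega$, every empirical risk satisfies $0\le R_S\le\mu'x^2/2$ and $|\partial_xR_S|\ge(\mu'-2\beta'\omega^2)|x|$, and is therefore $\mu$-PL. Condition (A3) holds with $L=\beta$. The rescaling $\Lambda^2\mathcal L(\theta/\Lambda,z)$, with the initial point scaled accordingly, gives any other $L$.

*The two runs.* On the all-zero dataset, $y_t=0$ for all $t$. Now replace one record by $1$ and put $q=1-\eta\mu'$. The gradient formulas show that $x_t\ge q^t$, that $y_t$ is nondecreasing, and that $y_1=\eta\beta'\omega/n$.

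Put $E=1+\eta\beta''$. For large $n$, whenever $y_t\le\omega x_t$,
$$y_{t+1}\ge\big(1+\eta\beta'(1-1/n)\big)y_t\ge Ey_t.$$
Let $t_*$ be the first $t\ge1$ with $E^{t-1}y_1\ge\omega q^t$. Then $t_*\le(\log n)/\log(E/q)+O(1)$.

Either $y_t>\omega x_t\ge\omega q^{t_*}$ at some time $t<t_*$, or the growth inequality holds up to time $t_*$. In both cases, for all $T\ge t_*$,
$$y_T\ge\omega q^{t_*}\ge c'n^{-\alpha'},\qquad\alpha'=\frac{\log(1/q)}{\log E+\log(1/q)}.$$

The strict inequalities $\log\frac1{1-\eta\mu}<\frac{\eta\mu}{1-\eta\mu}$ and $\log(1+\eta\beta)>\frac{\eta\beta}{1+\eta\beta}$ show that the limit of $\alpha'$, as $\mu'\downarrow\mu$ and $\beta''\uparrow\beta$, is smaller than $(1+\eta\beta)/(1+\kappa)$. Choosing $\mu'$ and $\beta''$ close enough to these limits finishes the proof. □

*Proof of Corollary 2.* At a minimizer of $R_{\mathcal D}$, the gradient of $R_{\mathcal D^{-i}}$ has norm at most $2L/n$. By (2), each deletion run stays within $4L/(\mu n)$ of the common trained model. This proves (i). Part (ii) follows from (i), Theorem 1 and $\tau_p\le\Delta_p+2r_p$.

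For (iii), two laws that are $(\epsilon,\delta)$-indistinguishable in both directions have total variation distance at most $\epsilon/2+\delta$ (Anonymous, 2027, Lemma I.2). Two Gaussians with covariance $\sigma^2I$ and means at distance $r$ have total variation distance
$$2\Phi\big(r/(2\sigma)\big)-1\ge0.68\min\{1,\ r/(2\sigma)\},$$
where $\Phi$ is the standard normal distribution function. Since $\epsilon/2+\delta\le2/3$, this forces $r\le3\sigma(\epsilon/2+\delta)$. Taking the supremum over datasets and deletions proves (iii). □
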